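# Importance Weighted Generative Networks Are Nearly Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative network can be trained on a biased sample by weighting each point's contribution to the loss. We ask whether any other use of the same data can do substantially better. For every symmetric convex model of the target, every integral probability metric and every known selection bias, we prove that an importance weighted GAN with suitable discriminators attains the minimax risk up to a factor $O(\log n)$. No moment condition on the weights is needed. The theorem gives one formula for the minimax risk of all these problems, and it appears to be new even without selection bias. The logarithm in the formula is necessary up to a factor $\log\log n$. For targets without structure, we show that self-normalized weighting is optimal up to absolute constants, for every metric with convex balls. Finally, we prove that Kong's effective sample size rule is a valid worst-case bound for every bounded integral probability metric.

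## 1 Introduction

Training data often come from a distribution other than the one we want to simulate. A survey may reach some groups more easily than others, and a hospital may need synthetic records for a population unlike its own patients. Diesendruck et al. [1] formalized this situation: we observe a sample from a modified distribution $MP$ and want a generator for $P$. They proposed to weight each observation by $1/M$ inside the loss of a generative adversarial network (GAN).

Their guarantees concern the value of one loss, the maximum mean discrepancy (MMD), at a fixed generator, and they require bounded or square-integrable weights. This leaves two questions. How close to $P$ is the trained generator? Could a different method come closer? The second question is pressing when some weights are large. One might then try to deconvolve the bias, threshold a wavelet expansion, or compute a posterior distribution.

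Even without bias, such questions have been answered one model and one loss at a time. The usual upper bound replaces the discriminators that define the loss by simpler ones, and pays an approximation error plus a Rademacher complexity. A lower bound is then built by hand for the model in question.

In this paper we show that the best upper bound of this form is always nearly tight on a symmetric convex model. Consequently, any rate achieved on such a model by any method is achieved by an importance weighted GAN, up to one logarithm.

We make three contributions. 1) We characterize the minimax risk, up to a logarithmic factor, for all symmetric convex models, integral probability metrics, modifiers and moments of the error (Theorem 1). The factor is nearly sharp (Theorem 3). 2) For unstructured targets, with weights seen only at the data and only up to scale, we prove that self-normalization is optimal up to constants (Theorem 2). 3) We prove a universal exchange rate between biased and unbiased samples (Theorem 4).

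### 1.1 Related Work

**Rates for GANs:** Minimax rates under adversarial losses are known for Sobolev and Besov models with smooth discriminators [2, 3, 4], and for smooth densities in Wasserstein distance [5]. Tailoring discriminators to a model is the idea behind Yatracos's estimator [6] and restricted approximability [7]. Our upper bound is this standard argument. The general converse is our contribution.

**General minimax theory:** Metric entropy determines minimax rates when the loss is comparable to Hellinger distance [8]. For a single linear functional on a convex model, the rate is a two-point modulus of continuity [9, 10, 11]. Neither theory covers a general integral probability metric. The closest work is that of Juditsky and Nemirovski on polyhedral estimates [12], which match finitely many linear statistics, as a GAN does. They prove near-optimality in Gaussian noise for sets and norms with special structure, such as ellitopes and spectratopes. We need no such structure.

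**Importance sampling:** The sample size needed to estimate one expectation has been studied closely [13, 14, 15], as has minimax optimality for one expectation [16]. Coste and Goldman [17] analyze the Wasserstein error of the self-normalized measure, and Mandal et al. [18] use that measure to train diffusion models. Kong's effective sample size [19] comes from an approximation whose weaknesses are examined in [20].

**Tools:** Writing an expected supremum as an optimum over couplings goes back to Fernique [21]. Bounding the bias of a data-dependent choice by mutual information follows Russo and Zou [22]. Theorem 2 uses an entropy inequality of Csiszár [23]. Theorem 4 splits large weights into unit weights, as in the study of type 2 Banach spaces [24].

## 2 Problem Formulation and Technical Approach

**The problem:** We observe $X_1,\dots,X_n$ i.i.d. from $MP$, the distribution with density $M$ with respect to $P$. We want to compare importance weighted training with the best possible estimator of $P$.

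**Our approach:** Choosing the discriminators is a convex problem. If it has no good solution, duality gives a prior on targets that looks like sampling noise to all linear statistics. A nonlinear estimator might still identify a target drawn from this prior. We therefore repeatedly replace the target by its posterior mean given a fresh sample. Each replacement moves the target by at most twice the minimax risk, and halves the information it carries. After $\log_2 n$ rounds, a two-point argument applies.

### 2.1 Models, Losses and Minimax Risk

Write $Pu=\int u\,dP$, and let $\|\cdot\|_q$ be the $L^q$ norm of a random variable.

A *symmetric convex model* is a convex set $\mathcal P$ of distributions on a measurable space, with a center $P_0\in\mathcal P$ such that $2P_0-P\in\mathcal P$ whenever $P\in\mathcal P$. This forces $P\le 2P_0$. For example, take all densities $1+h$ with respect to $P_0$, where $|h|\le1$ and $h$ lies in a ball of an arbitrary seminorm. Hölder, Besov, bounded variation, Barron and kernel norms are all allowed.

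The modifier $M\ge0$ is known and satisfies $PM=1$ for all $P\in\mathcal P$. If $P_0M=1$, imposing this constraint on a symmetric convex model leaves it symmetric and convex. The modifier may be arbitrarily small, and may vanish.

A class $\mathcal F\subset L^1(P_0)$ defines the *integral probability metric*
$$d_{\mathcal F}(P,Q)=\sup_{u\in\mathcal F}|Pu-Qu|.$$
Examples are the MMD, the Wasserstein-1 distance, total variation, and $L^p$ distances between densities. For $1\le q<\infty$ the minimax risk is
$$R_{n,q}=\inf_{\widehat Q}\ \sup_{P\in\mathcal P}\ \big\|d_{\mathcal F}(\widehat Q,P)\big\|_q .$$
The infimum is over all estimators based on $n$ samples from $MP$.

We assume that $\mathcal P$ is totally bounded in $d_{\mathcal F}$. Otherwise, since $P\le2P_0$, Fano's inequality shows that the risk does not tend to zero.

### 2.2 Optimality of Importance Weighting for Known $M$

A *discriminator class* is a finite nonempty set $\mathcal D$ of functions $f=Mg$ with $g$ bounded and measurable. It need not be a subset of $\mathcal F$. The *importance weighted GAN* $\widehat Q_{\mathcal D}$ minimizes
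$$\max_{f\in\mathcal D}\Big|\frac1n\sum_{i=1}^n\frac{f(X_i)}{M(X_i)}-Qf\Big| \tag{1}$$
over $Q\in\mathcal P$, up to a tolerance $\tau>0$.

Define
$$\mathrm{App}(\mathcal D)=\sup_{u\in\mathcal F}\ \min_{f\in\mathcal D}\ \sup_{P\in\mathcal P}|(P-P_0)(u-f)|,$$
$$\mathrm{Rad}_{n,q}(\mathcal D)=\Big\|\max_{f\in\mathcal D}\Big|\frac1n\sum_{i=1}^n\sigma_i\frac{f(X_i)}{M(X_i)}\Big|\Big\|_q .$$
In the second line, the $X_i$ are i.i.d. from $MP_0$ and the $\sigma_i$ are independent uniform signs. The best tradeoff between the two terms is
$$\Phi_{n,q}=\inf_{\mathcal D}\big\{\mathrm{App}(\mathcal D)+\mathrm{Rad}_{n,q}(\mathcal D)\big\}.$$

**Theorem 1.** *Let $\mathcal P$, $M$ and $\mathcal F$ be as in Section 2.1, and let $n\ge1$ and $1\le q<\infty$. Every discriminator class satisfies*
$$\sup_{P\in\mathcal P}\big\|d_{\mathcal F}(\widehat Q_{\mathcal D},P)\big\|_q\le 2\,\mathrm{App}(\mathcal D)+8\,\mathrm{Rad}_{n,q}(\mathcal D)+\tau. \tag{2}$$
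*Conversely, with $H=\min\{n,\log_2(2|\mathcal F|)\}$,*
$$\tfrac18R_{n,q}\ \le\ \Phi_{n,q}\ \le\ 200\,R_{n,q}+22\,R_{n,1}\log_2H. \tag{3}$$

The proof is in Appendix A. Since $R_{n,1}\le R_{n,q}$ and $H\le n$, importance weighted GANs attain the minimax risk up to a factor $O(\log n)$, with an absolute constant.

For a single functional, $H=1$ and the factor is constant, in agreement with [9, 10]. For $N$ functionals it is $O(\log\log N)$.

Taking $q=\log(1/\delta)$ and applying Markov's inequality gives bounds that hold with probability $1-\delta$. The logarithm in (3) multiplies only the expected risk. Hence the GAN is optimal up to a constant whenever $R_{n,q}\ge R_{n,1}\log_2 n$. No median of means is needed, because the discriminators can be chosen to be small where the weights are large.

*Remark 1 (Approximate symmetry).* Suppose that $\mathcal P$ is convex and that $P_0-(P-P_0)/\Lambda\in\mathcal P$ for all $P\in\mathcal P$. Then $P\le(1+\Lambda)P_0$, and $P_0+(\mathcal P-\mathcal P)/(1+\Lambda)$ is a symmetric convex submodel. Applying the converse to this submodel gives Theorem 1 with constants depending on $\Lambda$.

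*Remark 2 (Other observation schemes).* The proof uses only that the law $\mu_P$ of an observation is affine in $P$. It therefore covers any known channel, including thinning with recorded rejections, missing coordinates and added noise, as in [25]. One replaces $f/M$ by a bounded function $g$ of the observation, and $Qf$ by $\mu_Qg$.

### 2.3 Optimality of Self-normalized Weights for Unknown $M$

Now suppose that each point comes with an unnormalized weight $w>0$, which may depend on latent variables. We observe i.i.d. pairs $(X_i,w_i)$ from a law $\mu$ with $\mathbb E_\mu w<\infty$. The target and its self-normalized estimate are
$$P_\mu(B)=\frac{\mathbb E_\mu[w\,1_B(X)]}{\mathbb E_\mu w},\qquad \widehat P_{SN}=\frac{\sum_iw_i\delta_{X_i}}{\sum_iw_i}.$$
Thus $\widehat P_{SN}=P_{\hat\mu}$, where $\hat\mu$ is the empirical law of the pairs.

In this section, a set of laws is called *convex* if it is closed under arbitrary mixtures. For laws of $(X,w)$, we consider only mixtures with finite mean weight. The loss can be any measurable pseudometric $d$ whose closed balls are convex. This includes integral probability metrics, all Wasserstein distances, Hellinger distance, and the square root of the Jensen–Shannon divergence.

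**Theorem 2.** *Let $n\ge2$ and let $\mathcal C$ be a measurable convex set of laws of $(X,w)$. Suppose that some estimator $A$ based on $n$ pairs satisfies $\Pr_\mu(d(A,P_\mu)>r)\le\delta$ for all $\mu\in\mathcal C$. Then, for all $\mu\in\mathcal C$,*
$$\Pr{}_\mu\big(d(\widehat P_{SN},P_\mu)>10r\big)\le300\,\delta+10\Pr{}_\mu(\hat\mu\notin\mathcal C).$$

The proof is in Appendix B. The competitor may depend on $d$, $\mathcal C$ and $\delta$, while $\widehat P_{SN}$ depends on none of them. On the good event, a generator that minimizes $d(\widehat P_{SN},\cdot)$ over any class has error at most $20r$ more than the best generator in that class.

The last term vanishes if $\mathcal C$ contains all laws on a given set of pairs, such as $\{w=1/T(x)\}$ for a thinning function $T$, or $\{1\le w\le W\}$.

Moment conditions are also covered. Suppose that $\mathbb E_\mu w=1$ and $\mathbb E_\mu w^2\le W_2$. Take $\mathcal C=\{\mathbb Ew\ge1/2,\ \mathbb Ew^2\le W_2/\delta\}$. Markov's and Chebyshev's inequalities give $\Pr_\mu(\hat\mu\notin\mathcal C)\le\delta+4W_2/n$.

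Smoothness classes contain no empirical measures. For them Theorem 2 says nothing, and Theorem 1 is needed.

## 3 Evaluation

We now examine the sharpness of Theorem 1 and the cost of selection bias.

### 3.1 Can the Logarithm in Theorem 1 Be Removed?

It cannot, even without bias.

**Theorem 3.** *There is $c>0$ such that, for every sufficiently large $n$, some symmetric convex model on a finite set, with $M\equiv1$, and some class $\mathcal F$ satisfy*
$$R_{n,1}\le12\qquad\text{and}\qquad\Phi_{n,1}\ge c\,\frac{\log n}{\log\log n}.$$

The proof is in Appendix C. The extreme points of the model correspond to paths in a tree. Quadratic statistics reveal which nodes lie on the path, while linear statistics of small complexity cannot.

### 3.2 How Many Unbiased Samples Is a Biased Sample Worth?

Kong's rule [19] answers $n/W_2$, where $W_2=\mathbb Ew^2/(\mathbb Ew)^2$. It was derived as an approximation for one expectation. In the worst-case sense it holds for every bounded integral probability metric, whatever its rate of convergence.

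Let $\mathcal F$ be a countable class with $\sup_{x,y}d_{\mathcal F}(\delta_x,\delta_y)<\infty$. Let $U(m)$ be the minimax expected error in $d_{\mathcal F}$, over all distributions, given $m$ unbiased samples.

**Theorem 4.** *For every law $\mu$ of $(X,w)$ and every $n\ge W_2$,*
$$\mathbb E\,d_{\mathcal F}(\widehat P_{SN},P_\mu)\le200\,U\big(\lceil n/W_2\rceil\big).$$

The proof is in Appendix D.

### 3.3 What Do Good Discriminators Look Like When the Weights Have Infinite Variance?

The synthetic experiment in [1] modifies a uniform coordinate by $M(x)=2x$. Consider its one-dimensional version, with $P_0$ uniform on $[0,1]$. Here $W_2=\int_0^1dx/(2x)=\infty$, so neither concentration theorem of [1] applies.

Let $\mathcal F$ be the unit ball of the Hilbert space with reproducing kernel $k_x(y)=e^{-(x-y)^2/2}$. Replace each $u\in\mathcal F$ by $f=u-u(0)$. This costs no approximation error, and
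$$\frac{f(x)}{M(x)}=\Big\langle u,\frac{k_x-k_0}{2x}\Big\rangle,\qquad\Big\|\frac{k_x-k_0}{2x}\Big\|\le\frac12 .$$
Passing to finite nets and using the Khintchine–Kahane inequality [26] gives $\Phi_{n,q}=O(\sqrt{q/n})$. The trained generator therefore has MMD error $O(\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$, for $\delta\le1/e$.

## 4 Conclusions and Future Work

On symmetric convex models, the tradeoff between approximation error and weighted Rademacher complexity determines the minimax risk up to a nearly sharp logarithm. Importance weighted GANs attain this tradeoff. Without structure, self-normalized weighting is optimal up to constants.

These results are statistical. Theorem 1 shows that good discriminators exist, but it gives no efficient way to find them or to solve (1). It also does not cover strongly asymmetric convex models, or structured models in which $M$ is seen only at the data points. Both extensions remain open.

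## Appendix A: Proof of Theorem 1

Put $\mu_0=MP_0$ and $h_P=dP/dP_0-1$. Then $|h_P|\le1$ and $MP=(1+h_P)\mu_0$. For $f=Mg$ we have $(P-P_0)f=\int gh_P\,d\mu_0$.

### A.1 The Upper Bound

Fix $P\in\mathcal P$, and let $E$ be the value of (1) at $Q=P$. The triangle inequality gives
$$d_{\mathcal F}(\widehat Q_{\mathcal D},P)\le2\,\mathrm{App}(\mathcal D)+\max_{f\in\mathcal D}|(\widehat Q_{\mathcal D}-P)f|\le2\,\mathrm{App}(\mathcal D)+2E+\tau .$$

Let $\gamma(k)=\big\|\max_f|\sum_{i\le k}\sigma_if(X_i)/M(X_i)|\big\|_q$ with $X_i\sim MP$. Symmetrization [26] gives $\|E\|_q\le2\gamma(n)/n$. Averaging over subsets of size $k$ gives $\gamma(k)\ge(k/n)\gamma(n)$ for $k\le n$.

The law $\mu_0$ is an equal mixture of $MP$ and $M(2P_0-P)$. In a sample from $\mu_0$, let $B\sim\mathrm{Bin}(n,1/2)$ count the points drawn from the first component. Averaging out the signs of the other points shows that
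$$n\,\mathrm{Rad}_{n,q}(\mathcal D)\ge\|\gamma(B)\|_q\ge\gamma(n)/2 .$$
Hence $\|E\|_q\le4\,\mathrm{Rad}_{n,q}(\mathcal D)$. This proves (2) and the first inequality in (3). Since $\mathcal D$ is finite, $\widehat Q_{\mathcal D}$ can be chosen measurably from a finite subset of $\mathcal P$.

### A.2 Preliminaries for the Converse

Fix $\varepsilon>0$ and put $\Delta=\sup_Pd_{\mathcal F}(P,P_0)<\infty$. Choose a finite $\varepsilon/3$-net $(P_i)$ of $\mathcal P$. The vectors $((P_i-P_0)u)_i$, for $u\in\mathcal F$, form a bounded set in finite dimensions. An $\varepsilon/3$-net of this set in the maximum norm gives $u_1,\dots,u_N\in\mathcal F$ with
$$\sup_{u\in\mathcal F}\min_j\sup_{P\in\mathcal P}|(P-P_0)(u-u_j)|\le\varepsilon. \tag{4}$$

Let $v_P=((P-P_0)u_j)_{j\le N}$. Write $v(j)$ for a coordinate of $v\in\mathbb R^N$ and $|v|_\infty$ for its maximum norm. Let $\Theta$ be the closure of $\{(h_P,v_P):P\in\mathcal P\}$ in $L^1(\mu_0)\times\mathbb R^N$. It is symmetric and convex. Its elements satisfy $|h|\le1$, $\int h\,d\mu_0=0$ and $|v|_\infty\le\Delta$.

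Write $\mu_h=(1+h)\mu_0$ and $\chi(h)=\int h^2d\mu_0$, so that $\mathrm{KL}(\mu_h\|\mu_0)\le\chi(h)$.

For $s\in\{1,q\}$, put $r_s=R_{n,s}+\varepsilon$. There is an estimator $\hat v_s$ such that
$$\big\||\hat v_s-v|_\infty\big\|_s\le r_s\quad\text{under }\mu_h^n,\ \text{for every }(h,v)\in\Theta. \tag{5}$$
Indeed, take a nearly minimax estimator, evaluate the $N$ functionals, clip them to $[-\Delta,\Delta]$, and average over any internal randomness. The result is bounded, so its risk bound extends to the closure by continuity.

Let $m=5n$. Let $\Pi$ be the law of $S=(\sigma_i,X_i)_{i\le m}$, with independent uniform signs and $X_i\sim\mu_0$. For bounded $g$ define
$$Z(g)=\frac1m\sum_{i=1}^m\sigma_ig(X_i),\qquad b_j(g)=\sup_{(h,v)\in\Theta}\Big\{v(j)-\int gh\,d\mu_0\Big\}.$$
By symmetry, $b_j(g)=\sup_P|(P-P_0)(u_j-Mg)|\ge0$. Set
$$V=\inf_{g_1,\dots,g_N}\Big\|\Big(\max_j\{b_j(g_j)+Z(g_j)\}\Big)_+\Big\|_q,$$
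where the $g_j$ are bounded and the norm is taken under $\Pi$.

We prove four lemmas and then combine them.

**Lemma 1.** $\Phi_{n,q}\le11V+\varepsilon$.

*Proof.* Fix $g_1,\dots,g_N$ with objective value $V'$, and let $\mathcal D=\{Mg_1,\dots,Mg_N\}$. Since $\mathbb EZ(g_j)=0$, we have $b_j(g_j)\le V'$ for every $j$. By (4), $\mathrm{App}(\mathcal D)\le V'+\varepsilon$.

Next,
$$\max_j|Z(g_j)|\le\big(\max_jZ(g_j)\big)_++\big(\max_j-Z(g_j)\big)_+ .$$
The two terms have the same law, and $b_j\ge0$. Hence $\mathrm{Rad}_{m,q}(\mathcal D)\le2V'$. Averaging out $4n$ of the signs gives $\mathrm{Rad}_{n,q}(\mathcal D)\le5\,\mathrm{Rad}_{m,q}(\mathcal D)\le10V'$. ∎

### A.3 Duality

We use the following form of the minimax theorem [27]. Consider a payoff that is concave and upper semicontinuous on a compact convex set, and convex in a second variable ranging over any convex set. Then the maximum and the infimum can be interchanged. The same holds with signs reversed.

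**Lemma 2.** *If $V>0$, there are $a\in(0,1]$, a joint law of $S$ and a label $J\in\{1,\dots,N\}$, and points $(h_j,v_j)\in\Theta$, such that:*

1. $\mathrm{KL}(\mathrm{law}(S)\,\|\,\Pi)\le q\log(1/a)$;
2. $\mathbb E[Z(g)\mid J]=\int gh_J\,d\mu_0$ *for all bounded $g$;*
3. $V\le a\,\mathbb E|v_J|_\infty$.

*Proof.* Let $q'$ be the conjugate exponent of $q$. The objective defining $V$ equals
$$\max_\rho\ \sum_j\mathbb E_\Pi\big[\rho_j(S)\{b_j(g_j)+Z(g_j)\}\big],$$
where the maximum is over $\rho_j\ge0$ with $\|\sum_j\rho_j\|_{q'}\le1$. This set is convex and weak\* compact. The payoff is affine and continuous in $\rho$, and convex in $(g_j)$. So we may interchange the infimum and the maximum. Fix a maximizer $\rho$ of the interchanged problem.

Put $\bar\rho=\sum_j\rho_j$ and $a=\mathbb E_\Pi\bar\rho$. Then $a\le1$, and $a>0$ because $V>0$. Give $(S,J)$ the law $\rho_j(S)\,d\Pi/a$. For $q>1$, Jensen's inequality gives
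$$\mathrm{KL}(\mathrm{law}(S)\|\Pi)\le\frac1{q'-1}\log\mathbb E_\Pi(\bar\rho/a)^{q'}\le q\log(1/a).$$
For $q=1$, the same bound follows from $\bar\rho\le1$. This proves the first claim.

Discard labels of probability zero. The functional $g\mapsto\mathbb E[Z(g)\mid J=j]$ is integration against a finite signed measure that is absolutely continuous with respect to $\mu_0$. Let $h_j$ be its density. This gives the second claim. Moreover,
$$V=a\,\mathbb Ec_J,\qquad c_j=\inf_g\Big\{b_j(g)+\int gh_j\,d\mu_0\Big\}.$$
Each $c_j$ is at most $\Delta$, and $V>0$, so each $c_j$ is finite.

Restrict $g$ to the weak\* compact ball $\|g\|_\infty\le B$ and apply the minimax theorem again. For every $B>0$,
$$c_j\le\sup_{(h,v)\in\Theta}\big\{v(j)-B\|h-h_j\|_{L^1(\mu_0)}\big\}.$$
As $B\to\infty$, near maximizers satisfy $h\to h_j$ and $\liminf v(j)\ge c_j$. The vectors $v$ are bounded and $\Theta$ is closed. Hence there is $v_j$ with $(h_j,v_j)\in\Theta$ and $v_j(j)\ge c_j$. This proves the third claim. ∎

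### A.4 Repeated Posterior Averaging

**Lemma 3.** *Every $(h,v)\in\Theta$ satisfies $|v|_\infty\le4e\,r_q\sqrt{1+n\chi(h)/q}$.*

*Proof.* First suppose that $n\chi(h)\le q$. The inequality $\int\min(d\nu,d\nu')\ge\frac12e^{-\mathrm{KL}(\nu\|\nu')}$ [28] shows that $\mu_h^n$ and $\mu_0^n$ have overlap at least $e^{-q}/2$. Pointwise,
$$|\hat v_q-v|_\infty^q+|\hat v_q|_\infty^q\ge2(|v|_\infty/2)^q .$$
Apply (5) at $(h,v)$ and at $(0,0)$. This gives $2r_q^q\ge e^{-q}(|v|_\infty/2)^q$, so $|v|_\infty\le4e\,r_q$.

In general, apply this bound to $(1+n\chi(h)/q)^{-1/2}(h,v)$, which belongs to $\Theta$. ∎

**Lemma 4.** *With $L=\lceil\log_2H\rceil$, the variables in Lemma 2 satisfy*
$$\mathbb E|v_J|_\infty\le2Lr_1+4e\,r_q\sqrt{2+\log(1/a)} .$$

*Proof.* Construct a Markov chain $S\to\xi_0\to\xi_1\to\cdots$ as follows. Set $\xi_0=J$. Given $\xi_t$, define
$$(h^t,v^t)=\mathbb E[(h_J,v_J)\mid\xi_t],$$
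and let $\xi_{t+1}$ be a fresh sample of size $n$ from $\mu_{h^t}$. The point $(h^t,v^t)$ is a convex combination of finitely many points of $\Theta$, so it lies in $\Theta$.

*Each step is short.* The Markov property gives $v^{t+1}=\mathbb E[v^t\mid\xi_{t+1}]$. By (5), $\mathbb E|v^t-\hat v_1(\xi_{t+1})|_\infty\le r_1$. Conditional Jensen gives the same bound with $v^{t+1}$ in place of $v^t$. Therefore
$$\mathbb E|v^t-v^{t+1}|_\infty\le2r_1. \tag{6}$$

*Each step loses information.* Put $\beta=q\log(1/a)$ and $E_t=n\,\mathbb E\chi(h^t)$.

The conditional law of $S$ given $\xi_t$ is a mixture of its conditional laws given $J$. Under it, $Z(g)$ has mean $\int gh^t\,d\mu_0$ for every bounded $g$. Apply the Donsker–Varadhan inequality with the test function $mZ(h^t)$. Since $\cosh x\le1+0.55x^2$ for $|x|\le1$, and $m=5n$,
$$\mathrm{KL}(\mathrm{law}(S\mid\xi_t)\,\|\,\Pi)\ge m\chi(h^t)-m\log\int\cosh(h^t)\,d\mu_0\ge2n\chi(h^t).$$
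The expectation of the left side is $I(S;\xi_t)+\mathrm{KL}(\mathrm{law}(S)\|\Pi)$. Hence
$$2E_t\le I(S;\xi_t)+\beta. \tag{7}$$

On the other hand, data processing gives
$$I(S;\xi_{t+1})\le I(\xi_t;\xi_{t+1})\le\mathbb E\,\mathrm{KL}(\mu_{h^t}^n\|\mu_0^n)\le E_t .$$
Together with (7), this yields
$$E_{t+1}-\beta\le\tfrac12(E_t-\beta).$$

*The last step.* We have $E_0\le n$ because $|h_J|\le1$. Also (7) gives $2E_0\le\log N+\beta$. So $E_0-\beta\le H$, and therefore $E_L\le1+\beta$. Lemma 3 and Jensen's inequality give
$$\mathbb E|v^L|_\infty\le4e\,r_q\sqrt{1+E_L/q}\le4e\,r_q\sqrt{2+\log(1/a)} .$$
Add (6) for $t=0,\dots,L-1$. ∎

*Proof of Theorem 1.* On $(0,1]$ we have $a\sqrt{2+\log(1/a)}\le\sqrt2$. Lemmas 2 and 4 therefore give $V\le2Lr_1+16r_q$, which also holds if $V=0$. Since $L\le1+\log_2H$ and $r_1\le r_q$, Lemma 1 gives
$$\Phi_{n,q}\le22\,r_1\log_2H+198\,r_q+\varepsilon .$$
Let $\varepsilon\to0$. ∎

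## Appendix B: Proof of Theorem 2

We may assume that $\delta<1/300$. For a sample $S$ of $n$ pairs, write $\mu_S$ for its empirical law and $P_S=P_{\mu_S}$. Put $\beta=\Pr_\mu(\mu_S\notin\mathcal C)$. If $A$ is randomized, we use the same internal randomness in every call.

*A quarter of the sample can be ignored.* For an index vector $i\in[n]^n$, let $S_i$ be the corresponding resample. For $S\sim\mu^n$ define
$$\phi(i)=\Pr\big(\mu_S\in\mathcal C,\ d(A(S_i),P_S)>r\big).$$
If $i$ is uniform, then given $S$ the resample is i.i.d. from $\mu_S$. So the average of $\phi$ is at most $\delta$.

A uniform $i$ omits at least $n/4$ indices with probability at least $1/17$. For $n=2$ this probability is $1/2$. For $n\ge3$, the expected omitted fraction is at least $8/27$, so the probability is at least $(8/27-1/4)/(3/4)>1/17$.

Hence some $i$ omits at least $\lceil n/4\rceil$ indices and has $\phi(i)\le17\delta$. By exchangeability, we can choose it to omit any prescribed set of at most $\lceil n/4\rceil$ indices.

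*Independent samples give close answers.* Let $S$ and $S'$ be independent samples. Split $[n]$ into four blocks of size at most $\lceil n/4\rceil$, and change $S$ into $S'$ one block at a time. Each of the five samples has law $\mu^n$.

For each change, use an index vector as above that omits the changed block. Then $A$ has the same output before and after the change. A union bound gives
$$\Pr\big(d(P_S,P_{S'})>8r\ \text{ or }\ \mu_{S'}\notin\mathcal C\big)\le136\delta+5\beta .$$
By Markov's inequality, except with probability $272\delta+10\beta$ over $S$, the event
$$\mathcal E=\{S':d(P_S,P_{S'})\le8r,\ \mu_{S'}\in\mathcal C\}$$
has probability at least $1/2$. Fix such an $S$.

*The answer is close to the target.* Let $\nu=\mathbb E[\mu_{S'}\mid\mathcal E]$. Then $\nu\le2\mu$, and $\nu\in\mathcal C$ by convexity. The target $P_\nu$ is a mixture of the $P_{S'}$ over $S'\in\mathcal E$, with mixing density proportional to the total weight of $S'$. Since balls are convex, $d(P_S,P_\nu)\le8r$.

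The law $\nu$ is the average of the marginals of $\mu^n(\cdot\mid\mathcal E)$. Superadditivity and convexity of relative entropy give, as in [23],
$$n\,\mathrm{KL}(\nu\|\mu)\le\mathrm{KL}(\mu^n(\cdot\mid\mathcal E)\,\|\,\mu^n)\le\log2 .$$
By Pinsker's inequality, $\nu^n$ and $\mu^n$ are within $0.6$ in total variation. Since $0.6+2\delta<1$, the events $d(A,P_\mu)\le r$ and $d(A,P_\nu)\le r$ intersect. Thus $d(P_\nu,P_\mu)\le2r$, and $d(P_S,P_\mu)\le10r$. ∎

## Appendix C: Proof of Theorem 3

Here $|\cdot|$ is the Euclidean norm. Let $L$ be the largest integer with $L^{20L+16}\le n$, so that $L\asymp\log n/\log\log n$. Set
$$\eta=1/L,\qquad B_j=L^{5j},\qquad D=L^{5L+4}.$$
Then $n\ge D^4$. All estimates below hold for sufficiently large $n$.

### C.1 The Model

Take a rooted tree whose internal nodes lie on levels $1,\dots,L$. A node on level $j$ has one child for each vector in $\{\pm1\}^{B_j}$. Level $j$ has at most $4^{B_{j-1}}$ nodes.

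Split $\mathbb R^D$ into $L$ orthogonal spaces of dimension $L^3B_L$. To each node $v$ on level $j$, assign a $B_j$-dimensional subspace of the $j$th space, with orthogonal projection $\Pi_v$. We require
$$\|\Pi_v\Pi_{v'}\|\le\eta\quad\text{for distinct nodes on the same level.} \tag{8}$$
Independent uniformly random subspaces satisfy this with positive probability. Indeed, $1/4$-nets of the two unit spheres bound the failure probability for one pair by $2\cdot81^{B_L}e^{-LB_L/8}$, and a union bound over pairs applies.

Fix an orthonormal basis of each subspace. If $v'$ is the child of $v$ indexed by $\omega$, let $c_{v'}$ be the unit vector with coordinates $\omega/\sqrt{B_j}$ in the basis at $v$. For a leaf $\ell$ with path $v_1,\dots,v_{L+1}=\ell$, define
$$\theta^\ell=\sum_{j=1}^L\sqrt{B_j}\,c_{v_{j+1}},\qquad a^\ell=\sum_{j=1}^L\frac{c_{v_{j+1}}}{\sqrt{B_j}} .$$
Then $\langle a^\ell,\theta^\ell\rangle=L$ and $|\langle a^\ell,\theta^{\ell'}\rangle|\le L$. Let $K$ be the convex hull of the vectors $\pm\theta^\ell$. Every $\theta\in K$ has $|\theta|^2\le D$.

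Let $P_0$ be uniform on $\{\pm\sqrt De_i:i\le D\}$. The model and the functions defining the loss are
$$P_\theta=\big(1+\langle\theta,x\rangle/\sqrt n\big)P_0\quad(\theta\in K),\qquad u_\ell(x)=\sqrt n\,\langle a^\ell,x\rangle .$$
The model is symmetric and convex, and $(P_\theta-P_0)u_\ell=\langle a^\ell,\theta\rangle$.

Under $P_\theta$, the vector $Y=n^{-1/2}\sum_iX_i$ has mean $\theta$ and covariance $I-\theta\theta^\top/n$.

We use Zhai's theorem [29]. For centered i.i.d. vectors in $\mathbb R^D$ of norm at most $b$, the normalized sum is within $5\sqrt D\,b(1+\log n)/\sqrt n$ of the Gaussian with the same covariance, in Wasserstein-2 distance. Here $b=2\sqrt D$, and changing the covariance to $I$ costs at most $D/n$. So $Y$ can be coupled with a standard Gaussian $G$ such that
$$\big(\mathbb E|Y-\theta-G|^2\big)^{1/2}=O(n^{-1/4}\log n). \tag{9}$$

### C.2 Every Discriminator Class Has a Large Cost

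Fix $\mathcal D$. The odd part of each $f\in\mathcal D$ has the form $\sqrt n\langle g,x\rangle$, and $(P_\theta-P_0)f=\langle g,\theta\rangle$. Replacing every $(\sigma_i,X_i)$ by $(-\sigma_i,-X_i)$ preserves the odd part of the Rademacher sum and negates the even part. Hence, at $\theta=0$,
$$\mathrm{Rad}_{n,1}(\mathcal D)\ge\mathbb E\max_g|\langle g,Y\rangle|\ge\tfrac12\,\mathbb E\max_g|\langle g,G\rangle| .$$
The second inequality uses (9) and $\max_g|g|\le\sqrt{\pi/2}\,\mathbb E\max_g|\langle g,G\rangle|$.

Walk down the tree, at each node choosing the child given by the signs of the coordinates of $G$ in that node's basis. The subspaces along a path are orthogonal. So the resulting leaf $\ell$ satisfies $\mathbb E[G\mid\ell]=\sqrt{2/\pi}\,\theta^\ell$.

For each leaf, some discriminator has a vector $g^\ell$ with $\langle g^\ell,\theta^\ell\rangle\ge L-\mathrm{App}(\mathcal D)$. Therefore
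$$\mathbb E\max_g|\langle g,G\rangle|\ge\mathbb E\langle g^\ell,G\rangle\ge\sqrt{2/\pi}\,\big(L-\mathrm{App}(\mathcal D)\big).$$
It follows that $\Phi_{n,1}\ge L/3$.

### C.3 A Nonlinear Estimator Has Bounded Risk

Write $\theta=\sum_\ell\lambda_\ell\theta^\ell$ with $\sum_\ell|\lambda_\ell|\le1$. For a node $v$, let $\lambda_v$ and $p_v$ be the sums of $\lambda_\ell$ and $|\lambda_\ell|$ over the leaves below it. Call $v$ *heavy* if $p_v>\eta$. Each level has at most $L$ heavy nodes, and ancestors of heavy nodes are heavy.

For an internal node $v$ on level $j$, put
$$s_v=\frac{\Pi_v\theta}{\sqrt{B_j}},\qquad y_v=\frac{\Pi_vY}{\sqrt{B_j}},\qquad z_v=y_v-s_v,\qquad t_v=\sum_{v'\text{ child of }v}\lambda_{v'}c_{v'} .$$
Then $|t_v|\le p_v$ and $|s_v|\le1$. By (8), $|s_v-t_v|\le\eta$.

With probability at least $1-1/L$, both of the following hold.

1. At every internal node, $\big||z_v|^2-1\big|\le\eta^2$ and $|\langle z_v,s_v\rangle|\le\eta^2$.
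2. At every heavy internal node, the projection of $z_v$ onto the span of the vectors $c_{v'}$ of its heavy children has norm at most $\eta$.

To verify this, first replace $Y-\theta$ by $G$ and halve the thresholds. At a node on level $j$, the first condition fails with probability at most $4e^{-c'B_j\eta^4}=4e^{-c'LB_{j-1}}$, for an absolute $c'>0$. This survives a union bound over all nodes. The second condition concerns at most $L^2$ fixed subspaces of dimension at most $L$. Each fails with probability at most $\Pr(\chi^2_L>L^3/4)$. Finally, (9) gives $|Y-\theta-G|\le1$ with probability $1-o(1/L)$. This changes each $z_v$ by at most $L^{-5/2}=o(\eta^2)$.

The estimator *marks* an internal node if $|y_v|^2>1+7\eta^2$. Let $\mathcal T$ consist of the marked nodes and their ancestors. For $v\in\mathcal T$, let $\hat s_v$ be the projection of $y_v$ onto the span of the vectors $c_{v'}$ of its children in $\mathcal T$. For other nodes, set $\hat s_v=0$.

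On the good event, $|y_v|^2-1$ is within $3\eta^2$ of $|s_v|^2$. An unmarked node therefore has $|s_v|\le4\eta$. A marked node has $|s_v|>2\eta$, so it is heavy. Hence every node of $\mathcal T$ is heavy, and for $v\in\mathcal T$,
$$|\hat s_v-s_v|\le2\eta+\sum_{v'\text{ child of }v,\ v'\notin\mathcal T}p_{v'} .$$
As $v$ ranges over $\mathcal T$, the nodes in these sums have disjoint subtrees. Their total mass is at most one. So along every path,
$$\sum_{j=1}^L|\hat s_{v_j}-s_{v_j}|\le4\eta L+1=5 .$$

Since $\langle a^\ell,\theta\rangle=\sum_j\langle c_{v_{j+1}},s_{v_j}\rangle$, substituting $\hat s$ for $s$ estimates all these functionals within $5$. Output the member of the model that best fits the estimates in the maximum norm. Its error is at most $10$ on the good event and at most $2L$ otherwise. Thus $R_{n,1}\le12$. ∎

## Appendix D: Proof of Theorem 4

Write $\|\nu\|=\sup_{u\in\mathcal F}|\nu u|$ and $\Delta=\sup_{x,y}\|\delta_x-\delta_y\|$. Put $m=\lceil n/W_2\rceil$, so that $W_2/n\le2/m$. Define
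$$\Gamma(k)=\sup_{x_i,y_i}\mathbb E\Big\|\sum_{i\le k}\sigma_i(\delta_{x_i}-\delta_{y_i})\Big\| .$$
This function is nondecreasing and subadditive, so $\Gamma(k)\le(1+k/m)\Gamma(m)$. Khintchine's inequality $\mathbb E|\sum_{i\le k}\sigma_i|\ge\sqrt{k/2}$ gives $\Gamma(m)\ge\Delta\sqrt{m/2}$.

*A lower bound for unbiased samples.* Fix $2m$ pairs $(x_i,y_i)$. Use a uniform sign $\sigma_i$ to choose one point from each pair, and give each chosen point mass $1/(2m)$. A sample of size $m$ misses each index with probability at least $1/2$.

Given the sampled indices and their signs, the signs on the missed set $I$ remain uniform. By symmetry and Jensen's inequality, every estimator has average error at least
$$\frac1{4m}\mathbb E\Big\|\sum_{i\in I}\sigma_i(\delta_{x_i}-\delta_{y_i})\Big\|\ge\frac1{8m}\mathbb E\Big\|\sum_{i\le2m}\sigma_i(\delta_{x_i}-\delta_{y_i})\Big\| .$$
Hence $\Gamma(m)\le8m\,U(m)$.

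*An upper bound for biased samples.* Normalize so that $\mathbb Ew=1$. Write $P=P_\mu$ and $\bar w=\frac1n\sum_iw_i$. Then
$$\|\widehat P_{SN}-P\|\le\frac1n\Big\|\sum_iw_i(\delta_{X_i}-P)\Big\|+\Delta|1-\bar w|. \tag{10}$$
The last term has expectation at most $\Delta\sqrt{W_2/n}\le2\Gamma(m)/m$.

The summands in the first term are centered. Let $Y_i\sim P$ be independent, and put $a_i=w_i/W_2$. By symmetrization and Jensen's inequality, the first term has expectation at most
$$\frac4m\,\mathbb E\Big\|\sum_i\sigma_ia_i(\delta_{X_i}-\delta_{Y_i})\Big\| .$$

If $a_i\ge1$, set $k_i=\lceil a_i^2\rceil$. Otherwise let $k_i$ be an independent Bernoulli variable with mean $a_i$. Then
$$\mathbb E\sum_ik_i\le n(2\mathbb Ea_1^2+\mathbb Ea_1)\le3m .$$
Let $\zeta_i$ be a sum of $k_i$ fresh uniform signs. Given the data, the $\zeta_i$ are independent and symmetric, with $\mathbb E|\zeta_i|\ge a_i/\sqrt2$. The contraction principle [26] and Jensen's inequality give
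$$\mathbb E\Big\|\sum_i\sigma_ia_i(\delta_{X_i}-\delta_{Y_i})\Big\|\le\sqrt2\,\mathbb E\Big\|\sum_i\zeta_i(\delta_{X_i}-\delta_{Y_i})\Big\|\le\sqrt2\,\mathbb E\,\Gamma\Big(\sum_ik_i\Big)\le4\sqrt2\,\Gamma(m).$$
By (10),
$$\mathbb E\|\widehat P_{SN}-P\|\le(16\sqrt2+2)\,\Gamma(m)/m\le200\,U(m).\qquad∎$$
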